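# Guaranteeing Participation and Decentralization in Delegation Games with Small Private Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward scheme for stake delegation is judged by the stake it attracts, the pledge needed to take control of that stake, and the money it spends. We ask how much must be spent to secure the first two objectives in every pure Nash equilibrium when the agents' costs are unknown. We answer this for deterministic schemes that always have a pure equilibrium, with arbitrary stakes and with each agent's costs small relative to the budget. Suppose we want a fraction $x$ of the best participation and a fraction $y$ of the best decentralization that an informed designer could buy with one unit of money. The infimum expenditure needed is exactly

$$\frac{x}{1-x}+\frac{y}{1-y}.$$

Here decentralization is measured against coalitions holding half of the active stake. For other thresholds the formula holds after one largest stake is subtracted from the benchmark. The bound is approached by a simple scheme with two reward pots, under which all delegators earn the same rate at equilibrium. Our main technical result is that this scheme has a pure equilibrium whenever costs are small.

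## 1 Introduction

In a proof-of-stake blockchain with delegation, a stakeholder may run a pool, delegate to pools run by others, or stay out. The protocol influences this choice through rewards. It wants much of the stake to be active. It also wants any group of pools that controls the system to have a large amount of its own stake at risk. Both cost money.

Kiayias, Koutsoupias, Marmolejo-Cossío and Stouka [7] formalized this situation as the *delegation game*, with three objectives: participation, decentralization and expenditure. They singled out a class of *proper* games and observed in simulations that the objectives conflict. Simulations of one class cannot tell how much of the conflict is unavoidable. This leads to our question.

> Which combinations of participation, decentralization and expenditure can a reward scheme guarantee in every equilibrium, without knowing the agents' costs?

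### 1.1 Related Work and Motivation

The model and the objectives come from [7], which builds on the reward sharing schemes of Brünjes et al. [3] and the pledge-based metrics of Ovezik and Kiayias [12]. Later work bounds the price of stability of rules for sharing rewards inside a pool [6], and studies how Ethereum's balance limits affect total stake and the number of validator identities [14]. We know of no earlier determination of what arbitrary schemes can guarantee for the three objectives. Our scheme limits a pool's rewarded delegation to a multiple of its pledge. That idea appears, with a fixed multiple, in the Cardano proposal CIP-50 [8].

**Paying agents from a budget.** Proportional sharing is a standard tool in budget-feasible procurement [13]. In large markets it obtains half of an additive optimum, while randomized truthful mechanisms obtain $1-1/e$ [2]. Closest to our work is that of Anagnostides et al. [1]. For one monotone submodular objective, binary participation and small costs, they show that the best pure price of anarchy of a deterministic cost-oblivious rule tends to 2. Our formula gives this constant at expenditure 1 when one objective is dropped.

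We adapt two of their arguments. One sums the conditions under which absent agents decline to enter. The other changes costs while keeping an equilibrium fixed, a form of Maskin monotonicity [9]. Our setting adds a second objective, which depends on where delegation goes and is not additive, and it gives each agent three nested roles.

**Existence of equilibria.** With three roles, sharing by stake yields a weighted congestion game with player-specific constants [10]. Weighted games with player-specific payoffs have pure equilibria when there are two choices, but may have none with three [11]. Even with common continuous costs, general existence is confined to affine and exponential families [5]. We therefore need an existence proof of our own.

### 1.2 Overview

All results concern deterministic schemes and pure Nash equilibria (PNE). The positive results assume that individual costs are small relative to the budget, and they make no assumption on stakes. As in [7], agents cannot split their identities.

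**The trade-off.** Any expenditure above $x/(1-x)+y/(1-y)$ suffices to guarantee fractions $x$ and $y$ of the two optima, and no expenditure below it does (Theorem 16). In the limit, the informed designer's budget secures one third of both optima, and twice that budget secures one half of both. This holds for the majority threshold. For other thresholds it holds up to one largest stake.

**The scheme.** One pot is shared over all participating stake and a second over pledged stake. Both totals are first rounded up on a geometric ladder. Each pool has a quota of rewarded delegation proportional to its pledge.

**The Pareto frontier.** The two optima may come from different outcomes. A single outcome is cheaper to match. For every outcome of cost at most 1, some instance-dependent division of a budget $z$ between the pots makes every PNE attain nearly a fraction $z/(1+z)$ of both its participation and its majority decentralization (Theorem 14).

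### 1.3 Roadmap of our Results

Section 2 defines the game, the guarantees and the scheme. Section 3 proves that equilibria exist, and Section 4 bounds their performance. Section 5 proves the matching impossibility result and shows what is special about the majority threshold. Section 6 concludes.

## 2 The Delegation Game

We recall the model of [7]. There are $n$ agents. Agent $i$ has a public stake $s_i>0$, a private idle utility $\epsilon_i>0$ and a private operating cost $c_i>0$. We write $s(S)=\sum_{i\in S}s_i$, $s_{\max}=\max_i s_i$ and $[t]^+=\max\{t,0\}$.

**Player Strategies.** An agent is idle, operates a pool with pledge $s_i$, or delegates amounts $d_i(j)\ge0$, summing to $s_i$, to agents $j\ne i$. In a profile $\mathbf p$, let $A$ be the set of non-idle agents and $K\subseteq A$ the set of operators. Put

$$P=s(A),\qquad \Lambda=s(K).$$

Pool $j$ is *active* if $j\in K$. Its external delegation is $\beta_j=\sum_i d_i(j)$ and its size is $\sigma_j=s_j+\beta_j$. Primed symbols refer to a second profile $\mathbf p'$.

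**Rewards and Utilities.** A scheme pays $R_i(\mathbf p)\ge0$ to each $i\in A$. A delegator's reward is a sum of terms $R_{i,j}(d_i(j),\mathbf p_{-i})$, each of which vanishes if $d_i(j)=0$ or pool $j$ is inactive. Utility is $\epsilon_i$ for an idle agent, $R_i$ for a delegator and $R_i-c_i$ for an operator.

A scheme is *cost-oblivious* if its rewards do not depend on the $\epsilon_i$ and $c_i$. They may depend on stakes, identities and the entire profile.

### 2.1 Objectives and Guarantees

**Definition 1 (Objectives).** Participation, expenditure and decentralization at threshold $\ell\in(0,1)$ are

$$O^P=\sum_{j\in K}\sigma_j,\qquad O^E=\sum_{i\in A}R_i,\qquad O^D_\ell=\min\Big\{s(S):S\subseteq K,\ \sum_{j\in S}\sigma_j\ge \ell\, O^P\Big\}.$$

As in the computations of [7], idle utilities do not count as expenditure.

The *cost* of a profile is $C(\mathbf p)=\sum_{i\in A}\epsilon_i+\sum_{i\in K}c_i$. Since every agent can stay idle, $O^E(\mathbf p)\ge C(\mathbf p)$ in every PNE of every scheme. We measure money in units of a reference budget, and compare with a designer who pays only the cost and dictates all actions.

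**Definition 2 (Benchmarks).** Let $P^*$ and $D^*_\ell$ be the respective maxima of $O^P$ and $O^D_\ell$ over profiles of cost at most 1. For $\delta\in(0,1]$, an instance is *$\delta$-small* if $\epsilon_i+c_i\le\delta$ for all $i$.

**Definition 3 (Guarantee).** Fix $\delta$ and $\ell$. A scheme *guarantees* $(x,y,z)$ if every $\delta$-small instance has a PNE, and all of its PNE satisfy

$$O^P\ge xP^*,\qquad O^D_\ell\ge yD^*_\ell,\qquad O^E\le z .$$

It *weakly guarantees* $(x,y,z)$ if this holds with $D^*_\ell-s_{\max}$ in place of $D^*_\ell$.

### 2.2 Games with Two Reward Pots

Fix pots $z_1,z_2>0$ and a slack $\eta>0$. Whenever we analyze the scheme below, the instance is $\delta$-small and

$$\eta\le\tfrac12\min\{z_1,z_2\},\qquad \delta\le\tfrac{\eta}{4}\min\{1,z_2/z_1\}.\tag{1}$$

For $k=1,2$, *ladder $k$* consists of the integer powers of $1-\eta/z_k$, which we call its *rungs*. For $t>0$, let $\lceil t\rceil_k$ be the least rung that is at least $t$. The *base rate* and the *pledge premium* are

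$$r(t)=\frac{z_1}{\lceil t\rceil_1},\qquad \pi(t)=\frac{z_2}{\lceil t\rceil_2}.$$

Both are nonincreasing, and

$$z_1-\eta<t\,r(t)\le z_1,\qquad z_2-\eta<t\,\pi(t)\le z_2.\tag{2}$$

The ladders are matched: each function drops by exactly $\eta/g$ just after a rung $g$ of its ladder.

**Definition 4 (Two-pot scheme).** The quota of an active pool $j$ is $q_j=s_j(P-\Lambda)/\Lambda$. An operator $i$ receives $s_i(r(P)+\pi(\Lambda))$. A delegator $i$ receives

$$\sum_{j\in K:\ d_i(j)>0} r(P)\,d_i(j)\min\{1,\,q_j/\beta_j\}.$$

This is a cost-oblivious scheme of the form described above. By (2), it spends at most $z_1+z_2$ in every profile.

## 3 Equilibria in Two-Pot Games

### 3.1 Structural Results regarding Best Responses

A profile is *balanced* if $K\neq\emptyset$ and $\beta_j=q_j$ for all $j\in K$. The quotas sum to $P-\Lambda$, so a balanced profile has no stake in inactive pools. It pays every delegator the rate $r(P)$.

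**Definition 5 (Role game).** In the role game, each agent chooses only whether to be idle, delegate or operate. The respective payoffs, net of idle utility, are

$$0,\qquad s_ir(P)-\epsilon_i,\qquad s_i\big(r(P)+\pi(\Lambda)\big)-\epsilon_i-c_i.$$

**Lemma 6 (Reduction to roles).** A profile is a PNE of the two-pot game if and only if it is balanced and its roles form a PNE of the role game. Every PNE of the role game arises in this way.

*Proof.* A sole operator receives a premium $s_i\pi(s_i)>z_2-\eta>\delta$. Hence $K\ne\emptyset$ in every PNE of either game, and a sole operator never gains by changing roles.

Suppose that $K\ne\emptyset$ and the profile is not balanced. Then some active pool $j$ is below quota, and some delegator holds an amount $d>0$ in a pool $k$ that is inactive or above quota. Moving a small amount $t$ from $k$ to $j$ changes no rate or quota, and gains $r(P)t$ at $j$. The loss at $k$ is zero if $k$ is inactive. Otherwise it is

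$$r(P)\,q_k\Big(\frac d{\beta_k}-\frac{d-t}{\beta_k-t}\Big)\le r(P)\,t\,\frac{q_k}{\beta_k}<r(P)\,t.$$

Thus every PNE is balanced.

At a balanced profile, net payoffs agree with those of the role game, and no deviation pays more than it does there. Deviations to idling or operating pay exactly the same. So does a change of role to delegating in proportion to the pledges of the other operators, if there are any, because each of their quotas grows by at least the amount added. This proves the equivalence.

Finally, any assignment of roles with $K\ne\emptyset$ becomes balanced when all delegators split their stake in proportion to pledges. ∎

Monotonicity of the two rates is not enough for the role game to have an equilibrium.

**Example 7.** Suppose instead that $r$ takes the values $100,10,9,7$ on $(0,4]$, $(4,5]$, $(5,12]$, $(12,\infty)$, and that $\pi$ is $20$ on $(0,3]$ and $10$ beyond. Agents $X,Y_1,Y_2,Z$ have stakes $3,1,1,10$. The pair $(\epsilon_i/s_i,\,c_i/s_i)$ is $(11,11)$ for $X$, $(28.5,1)$ for each $Y_k$, and $(8,30)$ for $Z$.

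In a PNE no $Y_k$ delegates, and $Z$ delegates if $X$ is idle and is idle otherwise. There are three cases, with rewards stated per unit of stake.

- If $X$ is idle, both $Y_k$ are idle, as operating pays 29. Then $X$ prefers to operate, which pays $27>22$.
- If $X$ delegates, both $Y_k$ operate, as this pays at least 30. Then $X$ receives $10<11$.
- If $X$ operates, so does some $Y_k$, as the first to do so receives 110. The premium is then $10<11$, and $X$ prefers to delegate.

So no PNE exists.

### 3.2 Base Rates with a Single Step

We return to the rates of Section 2.2. Suppose that by operating, agent $i$ would face base rate $u$ and total pledge $\Lambda$. Operating is then a best response in the role game if and only if

$$\pi(\Lambda)\ \ge\ \kappa_i(u):=\frac{c_i+[\epsilon_i-s_iu]^+}{s_i}.$$

Equivalently, $\Lambda\le T_i(u)$, where the *tolerance* $T_i(u)=\max\{t:\pi(t)\ge\kappa_i(u)\}$ is a rung of ladder 2. The function $\kappa_i$ is nonincreasing and 1-Lipschitz, and $T_i$ is nondecreasing.

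Just above $T_i(u)$, the premium is $(z_2-\eta)/T_i(u)<\kappa_i(u)\le\delta/s_i$. With (1), this gives

$$s_i\le h\,T_i(u),\qquad\text{where } h:=\frac{2\delta}{z_2}\le\frac{\eta}{2z_1}\le\frac14.\tag{3}$$

Fix a rung $g$ of ladder 1, and put $u^+=z_1/g$ and $u^-=(z_1-\eta)/g$. Let $r_g(t)=u^+$ for $t\le g$ and $r_g(t)=u^-$ for $t>g$. We first solve the role game with $r_g$ in place of $r$.

Order the agents by decreasing $T_i(u^-)$, breaking ties by decreasing $T_i(u^+)$. Because the ladders are matched, this one order works on both sides of $g$.

**Lemma 8 (Common order).** Suppose that $i$ precedes $j$ and $0<\Lambda\le P$. If $\Lambda\le T_j(r_g(P))$, then $\Lambda\le T_i(r_g(P))$.

*Proof.* This is immediate if $P>g$ or $T_i(u^-)=T_j(u^-)$. So let $P\le g$ and $t:=T_i(u^-)>T_j(u^-)$. If $\Lambda>t$, then $t<g$, and

$$\kappa_j(u^+)\ge\kappa_j(u^-)-\frac\eta g>\pi(t)-\frac\eta t\ge\pi(\Lambda).$$

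This contradicts $\Lambda\le T_j(u^+)$. Hence $\Lambda\le t\le T_i(u^+)$. ∎

Let $F_g=\{i:\epsilon_i\le s_iu^-\}$. The *greedy profile at $g$* is built in two passes.

1. Start with $K=\emptyset$. In the above order, add $i$ to $K$ if
$$s(K)+s_i\le T_i\big(r_g(s(F_g\cup K\cup\{i\}))\big).$$
2. Start with $A=F_g\cup K$. Go through the agents $i\notin A$ with $\epsilon_i\le s_iu^+$, and add $i$ to $A$ if $s(A)+s_i\le g$.

**Lemma 9 (Greedy equilibrium).** The greedy profile at $g$ has $K\neq\emptyset$ and is a PNE of the role game with base rate $r_g$.

*Proof.* The first agent is accepted, by (3). The second pass does not change the base rate. So the last agent added to $K$ passed the test at the final pledge and the final base rate. By Lemma 8, operating is a best response for every member of $K$.

An agent outside $K$ failed the test when the sets were no larger than they are at the end. Operating is therefore not a best response for this agent, and it remains to compare delegating with idling.

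A delegator either lies in $F_g$, or was added in the second pass and receives $u^+$. In both cases the reward is at least $\epsilon_i$. An idle agent has $\epsilon_i>s_iu^-$, and either has $\epsilon_i>s_iu^+$ or would push the total above $g$ by entering. In both cases entering is unprofitable. ∎

### 3.3 Putting Everything Together

**Theorem 10 (Existence).** Under (1), the two-pot game has a PNE on every $\delta$-small instance.

*Proof.* By Lemma 6, it suffices to find a PNE of the role game. We use the following observation. Suppose that a profile with total $P$ is a PNE for another base rate $\tilde r$, where $\tilde r(P)=r(P)$ and $\tilde r\ge r$ on $(P,\infty)$. Then it is also a PNE for $r$, since the only change is that idle agents find entry less attractive.

Let $P_g$ be the total of the greedy profile at $g$, and let $g^-<g<g^+$ be consecutive rungs of ladder 1. If $P_g\in(g^-,g^+]$ for some $g$, Lemma 9 and the observation finish the proof. Suppose this never happens. Since $\min_i s_i\le P_g\le\sum_i s_i$, we have $P_g>g^+$ for small rungs and $P_g\le g^-$ for large ones. Hence there are consecutive rungs $a<b$ with

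$$P_a>b,\qquad P_b\le a.$$

We interpolate between these two profiles.

Let $u=z_1/b$ be the value of $r$ on $(a,b]$. Put $T_i=T_i(u)$ and $F=\{i:\epsilon_i\le s_iu\}$. For an order $\omega$ of the agents, build $K_\omega$ by accepting $i$ whenever $s_i$ plus the stake accepted so far is at most $T_i$. Put $A_\omega=F\cup K_\omega$.

Call $\omega$ *sorted* if $T_i$ is nonincreasing along it. A sorted order gives a PNE for the constant base rate $u$: every operator has tolerance at least that of the last one accepted, rejected agents still do not want to operate, and $F$ settles the choice between the other two roles. By the observation, it suffices to find a sorted order with $s(A_\omega)\in(a,b]$.

*Step 1: some sorted order has $s(A_\omega)>b$.* At rung $a$ we have $u^-=u$, so the order used there is sorted and $F_a=F$. Since $P_a>a$, the second pass added nobody and the final base rate is $u$. Every operator therefore has $T_i$ at least the final pledge. Every rejected agent failed a test with tolerance at least $T_i$. By induction along the order, the constant-rate procedure makes the same decisions. Its total is $P_a>b$.

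*Step 2: some sorted order has $s(A_\omega)\le a$.* At rung $b$ we have $u^+=u$. Every $i\notin F_b$ satisfies

$$s_i<\frac{\delta b}{z_1-\eta}\le\frac{\eta b}{z_1}=b-a.$$

As $P_b\le a$, every test in both passes was made at a total of at most $b$. So the first pass coincides with the constant-rate procedure, and the second adds all remaining members of $F$.

The order used at $b$ may not be sorted. However, Lemma 8 with $P=b$ shows that $\min\{T_i,b\}$ is nonincreasing along it. Thus the agents with $T_i\ge b$ come first, and the rest are sorted. Each of these first agents was accepted, because (3) gives

$$a+s_i\le(1-\eta/z_1)\,T_i+hT_i\le T_i.$$

Their total stake is at most $a$, so they are all accepted in any order. Sorting them gives a sorted order with total $P_b\le a$.

*Step 3: interpolation.* Any two sorted orders are connected by swaps of adjacent agents with equal tolerance. Consider a swap of $i$ and $j$, both of tolerance $T$, and let $K_0$ be the set accepted before them.

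If $s(K_0)+s_i+s_j\le T$, the swap does not change the outcome. Otherwise $T<s(K_0)/(1-2h)$, by (3). All agents from this point on have tolerance at most $T$, so in either order the stake accepted after $K_0$ is at most $[T-s(K_0)]^+$. Both totals thus lie between $M:=s(F\cup K_0)$ and $M/(1-2h)$.

One swap therefore multiplies the total by at most $1/(1-2h)\le b/a$. Move by swaps from the order of Step 2 to the order of Step 1. The first total that exceeds $a$ is at most $b$. ∎

## 4 Participation and Decentralization at Equilibrium

Throughout this section, $\mathbf p$ is a PNE of the two-pot game. We write $\zeta_k=z_k-\eta-\delta$, which is positive by (1). By Lemma 6, $O^P(\mathbf p)=P$.

### 4.1 Comparing an Equilibrium with Other Profiles

**Lemma 11 (Cost comparison).** Every agent outside $K$ has $s_i\le\delta\Lambda/\zeta_2$. Moreover, every assignment of roles $K'\subseteq A'$, with cost $C'$, satisfies

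$$\zeta_1\Big[\frac{P'}P-1\Big]^++\zeta_2\Big[\frac{\Lambda'}\Lambda-1\Big]^+\le C',\tag{4}$$

$$\zeta_1\frac{P'}P+\zeta_2\frac{\Lambda'}\Lambda\le z_1+z_2+C'-C(\mathbf p).\tag{5}$$

*Proof.* Order the roles as idle, delegator, operator. An agent who moves up would gain $s_ir(P+s_i)$ for joining $A$ and $s_i\pi(\Lambda+s_i)$ for joining $K$. At equilibrium, the sum of the applicable gains is at most the added cost, which is at most $\delta$. By (2),

$$s_ir(P+s_i)\le\delta\quad\Longrightarrow\quad P\,r(P+s_i)\ge\zeta_1,$$

and likewise $s_i\pi(\Lambda+s_i)\le\delta$ implies $\Lambda\,\pi(\Lambda+s_i)\ge\zeta_2$. So the two gains are at least $\zeta_1s_i/P$ and $\zeta_2s_i/\Lambda$. In particular, $\zeta_2 s_i/\Lambda\le\delta$ for $i\notin K$.

An agent who moves down saves no more in cost than it loses in reward. It loses at most $z_1s_i/P$ for leaving $A$ and at most $z_2s_i/\Lambda$ for leaving $K$. Summing over all agents gives

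$$C'-C(\mathbf p)\ \ge\ \frac{\zeta_1s(A'\setminus A)-z_1s(A\setminus A')}{P}+\frac{\zeta_2s(K'\setminus K)-z_2s(K\setminus K')}{\Lambda}.$$

The numerators are at least $\zeta_1P'-z_1P$ and $\zeta_2\Lambda'-z_2\Lambda$, which proves (5). For (4), apply the same inequality to $(A\cup A',K\cup K')$, whose cost exceeds $C(\mathbf p)$ by at most $C'$. ∎

The next lemma passes from total pledge to decentralization. Part 3 is what allows arbitrarily large stakeholders.

**Lemma 12 (Controlling coalitions).** For every profile $\mathbf p'$ and every $\ell\in(0,1)$:

1. $O^D_\ell(\mathbf p')\le\ell\Lambda'+s_{\max}$.
2. $O^D_\ell(\mathbf p)\ge\ell\Lambda$.
3. $O^D_{1/2}(\mathbf p')\le O^D_{1/2}(\mathbf p)\cdot\max\{1,\ \Lambda'/\Lambda+\delta/\zeta_2\}$.

*Proof.* Parts 1 and 3 are trivial if $K'=\emptyset$, so assume otherwise.

For part 1, sort the pools of $\mathbf p'$ by decreasing $\sigma'_j/s_j$, and take the shortest prefix with pledge at least $\ell\Lambda'$. It holds at least a fraction $\ell$ of the active stake, and its pledge is at most $\ell\Lambda'+s_{\max}$.

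Part 2 holds because pool sizes in $\mathbf p$ are proportional to pledges.

For part 3, let $D=O^D_{1/2}(\mathbf p)\ge\Lambda/2$. A minimizing coalition and its complement divide $K$ into two sides, each with pledge at most $D$. Delete the agents outside $K'$. Then add the agents of $K'\setminus K$ one at a time, always to the side with smaller pledge. Just after receiving $i$, a side has pledge at most $(\Lambda'+s_i)/2$. By Lemma 11, both sides end with pledge at most

$$\max\{D,\ (\Lambda'+\delta\Lambda/\zeta_2)/2\}.$$

One side holds at least half of the active stake in $\mathbf p'$. The claim follows from $\Lambda/2\le D$. ∎

**Theorem 13 (Joint guarantee).** Under (1), on every $\delta$-small instance, every PNE $\mathbf p$ of the two-pot game and every profile $\mathbf p'$ satisfy

$$\zeta_1\left[\frac{O^P(\mathbf p')}{O^P(\mathbf p)}-1\right]^++\zeta_2\left[\frac{O^D_{1/2}(\mathbf p')}{O^D_{1/2}(\mathbf p)}-1\right]^+\le C(\mathbf p')+\delta.$$

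*Proof.* Combine (4) with $O^P(\mathbf p')\le P'$ and Lemma 12(3). ∎

### 4.2 Multi-objective Optimization

Varying the division of the budget approximates the informed designer's whole Pareto frontier. In the following theorem, the division may depend on the instance, including its costs.

**Theorem 14 (Tracing the frontier).** Let $z>0$ and $\gamma<z/(1+z)$. There are $\eta,\delta>0$ with the following property. For every $\delta$-small instance and every profile $\mathbf p'$ of cost at most 1, there are pots with $z_1+z_2=z$ satisfying (1), such that every PNE $\mathbf p$ has

$$O^P(\mathbf p)\ge\gamma\,O^P(\mathbf p'),\qquad O^D_{1/2}(\mathbf p)\ge\gamma\,O^D_{1/2}(\mathbf p').$$

*Proof.* Fix $\xi\in(0,z/2)$ with $\gamma<(z-\xi)/(1+z)$. Let $V\subset\mathbb R^3$ be the convex hull of the triples $(P,\Lambda,C)$ of all assignments of roles. We use a program of Eisenberg–Gale type [4]. For $t\in[\xi,z-\xi]$, let $(P_t,\Lambda_t,C_t)$ maximize

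$$t\ln P+(z-t)\ln\Lambda-C$$

over $V$. Its first two coordinates are positive. By strict concavity in those coordinates the maximizer is unique, and hence it is continuous in $t$. The first-order condition is

$$t\frac{P}{P_t}+(z-t)\frac{\Lambda}{\Lambda_t}\le z+C-C_t\qquad\text{for all }(P,\Lambda,C)\in V.\tag{6}$$

At the triple of $\mathbf p'$, the right side is at most $z+1$. If $P'/P_t=\Lambda'/\Lambda_t$ for some $t$, choose that $t$. Otherwise one ratio is larger on the whole interval, and we choose the endpoint that gives it weight $z-\xi$. In either case,

$$\max\Big\{\frac{P'}{P_t},\ \frac{\Lambda'}{\Lambda_t}\Big\}\le\frac{1+z}{z-\xi}.\tag{7}$$

Take $z_1=t$ and $z_2=z-t$. Condition (1) holds whenever $\eta\le\xi/2$ and $\delta\le\eta\xi/(4z)$. For a PNE $\mathbf p$, put $v_1=P/P_t$ and $v_2=\Lambda/\Lambda_t$. Inequality (5) is linear in the primed triple, so it holds at $(P_t,\Lambda_t,C_t)$. Adding it to (6), evaluated at the triple of $\mathbf p$, gives

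$$\sum_{k=1}^2\zeta_k\Big(v_k+\frac1{v_k}-2\Big)\le4(\eta+\delta).$$

Both summands are nonnegative, and $\zeta_k\ge\xi-\eta-\delta$. So $v_1$ and $v_2$ tend to 1 as $\eta,\delta\to0$, uniformly over instances and equilibria. The theorem follows from (7) and Lemma 12(3). ∎

## 5 The Trade-off for All Cost-Oblivious Schemes

### 5.1 A Lower Bound on Expenditure

**Lemma 15 (Necessary expenditure).** Let $x,y\in[0,1)$, $\ell\in(0,1)$ and $\delta\in(0,1]$. If a deterministic cost-oblivious scheme weakly guarantees $(x,y,z)$, then

$$z\ge\frac{x}{1-x}+\frac{y}{1-y}.$$

*Proof.* Fix an integer $m\ge2/\delta$. Take $n\ge(z+1)m^2$ agents of unit stake, each with $\epsilon_i=1/m^2$ and $c_i=1/m$. This instance is $\delta$-small, so it has a PNE $\mathbf p$. Put $a_m=|A|/m^2$ and $b_m=|K|/m$. Then

$$a_m+b_m=C(\mathbf p)\le O^E(\mathbf p)\le z.$$

In particular, at least $m^2$ agents are idle.

Form a second instance by lowering $\epsilon_i$ for $i\in A$, and $c_i$ for $i\in K$, to $1/(2nm^2)$. Rewards do not change. Idle agents have the same payoffs as before. Delegators find idling worse, and operators find idling worse and operating better. So $\mathbf p$ is still a PNE.

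In the second instance, the roles of $\mathbf p$ cost at most $1/m^2$. Each of the following profiles therefore costs at most 1.

- Keep all roles, except that one idle agent becomes an operator and $m^2-m-2$ idle agents become delegators. Send all delegation to the new pool. This gives $P^*\ge|A|+m^2-m-1$.
- Let $K$ and $m-1$ previously idle agents operate, and let everyone else be idle. This gives $D^*_\ell\ge\ell(|K|+m-1)$.

On the other hand, $O^P(\mathbf p)\le|A|$. The $\lceil\ell|K|\rceil$ largest pools show that $O^D_\ell(\mathbf p)\le\ell|K|+1$. The guarantee now yields

$$x\big(|A|+m^2-m-1\big)\le|A|,\qquad y\big(\ell(|K|+m-1)-1\big)\le\ell|K|+1.$$

Let $m\to\infty$ along a subsequence on which $(a_m,b_m)$ converges to some $(a,b)$. Then $x(a+1)\le a$, $y(b+1)\le b$ and $a+b\le z$, which proves the lemma. ∎

### 5.2 Putting Everything Together

**Theorem 16 (The trade-off).** Let $x,y\in[0,1)$ and $z^*=\dfrac{x}{1-x}+\dfrac{y}{1-y}$.

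1. If $z>z^*$, there is a two-pot scheme that, for all sufficiently small $\delta$, guarantees $(x,y,z)$ at $\ell=1/2$ and weakly guarantees it at every $\ell\in(0,1)$. Its parameters depend only on $x$, $y$ and $z$.
2. If $z<z^*$, no deterministic cost-oblivious scheme even weakly guarantees $(x,y,z)$, for any $\delta$ and any $\ell$.

*Proof.* Part 2 is Lemma 15. For part 1, write $z=z_1+z_2$ with $z_1>x/(1-x)$ and $z_2>y/(1-y)$. Choose $\eta$, and then $\delta$, so small that (1) holds and

$$\zeta_1\ge(1+\delta)\frac{x}{1-x},\qquad \zeta_2\ge(1+\delta)\frac{y}{1-y}.$$

A PNE exists by Theorem 10, and expenditure never exceeds $z$. Apply Theorem 13 to a profile attaining $P^*$ and to a profile attaining $D^*_{1/2}$. This gives $O^P\ge xP^*$ and $O^D_{1/2}\ge yD^*_{1/2}$ in every PNE.

For general $\ell$, let $\mathbf p'$ attain $D^*_\ell$. Inequality (4) gives $\Lambda\ge y\Lambda'$. By Lemma 12,

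$$O^D_\ell(\mathbf p)\ge\ell\Lambda\ge y\,\ell\Lambda'\ge y\,(D^*_\ell-s_{\max}).\qquad ∎$$

The proper games of [7] were studied for a known distribution of types. Without that knowledge they give no such guarantee.

**Observation 17.** No cost-oblivious proper scheme guarantees a triple $(x,y,z)$ with $x>0$ or $y>0$.

*Proof.* Take $n>8z/\delta$ agents of unit stake. In a proper game, a pool then receives $\rho(1,\beta)$, which is nondecreasing in $\beta$. An operator with no delegation receives $w=\rho(1,0)$. Delegated stake earns $\min\{r_0,\rho(1,\beta)/(1+\beta)\}$ per unit, for a constant $r_0\le w$.

If $w<\delta/2$, set all $\epsilon_i=c_i=\delta/2$. In a PNE nobody delegates, and hence nobody operates, although both benchmarks are positive.

If $w\ge\delta/2$, set all $\epsilon_i=c_i=\delta/8$. In a PNE each delegator earns a positive amount from some pool, and would earn more by adding stake to it. So no stake lies in inactive pools. An idle agent would therefore gain by opening a pool. Thus nobody is idle, and $O^E\ge n\delta/8>z$. ∎

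### 5.3 Impact of the Threshold

Call a PNE *two-rate* if all operators receive one common rate per unit of stake and no delegator receives a higher rate. Every PNE of the two-pot game is two-rate. For such equilibria, $\ell=1/2$ is the only threshold at which the correction $s_{\max}$ can be dropped for all $y$, however delegation is allocated.

**Proposition 18.** For every $\ell\in(0,1)\setminus\{1/2\}$ there is $y_\ell<1$ with the following property. For all $z>0$ and $\delta\in(0,1]$, there is a $\delta$-small instance on which every two-rate PNE with $O^E\le z$, under any scheme, has $O^D_\ell\le y_\ell D^*_\ell$. One can take $y_{1/3}=3/4$ and $y_{2/3}=2/3$.

*Proof.* Let $m=\lfloor1/\ell\rfloor$ and $w=\ell m/(1-\ell)$, so that $w>1$ and $w=\ell(w+m)$. Take $m+1$ *large* agents, one of stake $w$ and $m$ of stake 1. Add one *small* agent of stake $t$. Give everyone $\epsilon_i=c_i=\epsilon:=\delta/(2m+4)$, and choose $0<t<\min\{\epsilon/z,\,w-1\}$. Every profile costs at most 1.

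Suppose that all large agents operate and the small agent delegates to a pool of pledge 1. Then no single pool holds a fraction $\ell$ of the stake. Hence $D^*_\ell\ge2$, and $D^*_\ell\ge w+1$ if $m=1$.

Now consider a two-rate PNE with $O^E\le z$. If no large agent operates, then $O^D_\ell\le t<w$. Otherwise no rate exceeds $z$, so the small agent is idle. If all large agents operate, the largest holds exactly a fraction $\ell$ of the active stake. If at most $m$ operate, some pool holds a fraction at least $1/m\ge\ell$. In every case $O^D_\ell\le w$.

For $\ell<1/2$ we have $w\le1/(1-\ell)<2$, and we take $y_\ell=w/2$. For $\ell>1/2$ we have $m=1$, and we take $y_\ell=w/(w+1)=\ell$. ∎

## 6 Conclusion

For deterministic schemes, pure equilibria and small private costs, one formula describes the conflict between participation, majority decentralization and expenditure. In the worst case each of the first two objectives has its own price, and the prices add, even though pledged stake serves both. A scheme that pays all delegators one rate and all operators one premium approaches this bound. Discriminating between agents therefore cannot improve the limiting guarantee.

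Two questions remain. We do not know whether two pots shared exactly pro rata, without the ladders, always give a pure equilibrium. We also do not know whether schemes with equilibria that are not two-rate can remove the correction $s_{\max}$ when $\ell\ne1/2$. Randomized schemes, mixed equilibria and Sybil identities are outside the scope of our results.

## References

[1] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas and W. Zheng. Compensation design. arXiv:2607.14438, 2026.

[2] N. Anari, G. Goel and A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. *FOCS*, 2014.

[3] L. Brünjes, A. Kiayias, E. Koutsoupias and A.-P. Stouka. Reward sharing schemes for stake pools. *IEEE EuroS&P*, 2020.

[4] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics* 30, 1959.

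[5] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research* 37(3), 2012.

[6] A. Kiayias, E. Koutsoupias, E. Markakis and P. Tsamopoulos. Pool formation in oceanic games: Shapley value and proportional sharing. arXiv:2505.04422, 2025.

[7] A. Kiayias, E. Koutsoupias, F. Marmolejo-Cossío and A.-P. Stouka. Balancing participation and decentralization in proof-of-stake cryptocurrencies. arXiv:2407.08686, 2024.

[8] M. Liesenfelt. Pledge leverage-based staking rewards. Cardano Improvement Proposal 50, 2022.

[9] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 1999.

[10] M. Mavronicolas, I. Milchtaich, B. Monien and K. Tiemann. Congestion games with player-specific constants. *MFCS*, 2007.

[11] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior* 13, 1996.

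[12] C. Ovezik and A. Kiayias. Decentralization analysis of pooling behavior in Cardano proof of stake. *ACM ICAIF*, 2022.

[13] Y. Singer. Budget feasible mechanisms. *FOCS*, 2010.

[14] B. Zhang and X. Wang. Effective-balance design in Ethereum proof-of-stake. arXiv:2610.19699, 2026.
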